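# Nonlinear $\mathcal H^2$ Analysis of Streamwise Constant Channel Flows with Spanwise Slip

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the response of the nonlinear Navier–Stokes equations in a channel to a cross-plane force of amplitude $\varepsilon$ that is white in time and over the cross-section. The perturbations are streamwise constant, and the spanwise velocity is stress-free at the walls. The response depends on $\varepsilon$ and the Reynolds number only through $\sigma=\varepsilon Re^{3/2}/\sqrt2$. We prove that streaks relax faster than by viscosity by a factor of order at least $\sigma^a$, with an exponent $a>0$ that we do not compute. For stress-free plane Couette flow and for plane Poiseuille flow, the streak variance is comparable to $\min(\sigma^2,1)$ at every amplitude and Reynolds number, and the laminar profile is erased as $\sigma\to\infty$. For plane Couette flow with streamwise no-slip and $\sigma\ge1$, the ratio of the mean wall stress to its laminar value lies between $c\sigma^a$ and $C\sigma$. Linearizing the rolls leaves their distribution at each time unchanged, but the flow rate of Poiseuille flow then falls at most logarithmically instead of by a power of $\sigma$.

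## 1. Introduction

### 1.1 Literature Review

The $\mathcal H^2$-norm of a flow measures the variance that white noise sustains in it. Farrell & Ioannou (1993) computed this variance for the linearized Navier–Stokes equations. Bamieh & Dahleh (2001) proved that it grows like $Re^3$ for streamwise constant perturbations. Jovanović & Bamieh (2005) traced this growth to the response of the streamwise velocity (the streaks) to forces that drive the cross-plane motion (the rolls).

Gayme et al. (2010) simulated a nonlinear streamwise constant model and found that weak noise blunts the mean profile, as turbulence does. Ahmadi, Valmorbida, Gayme & Papachristodoulou (2018) used dissipation inequalities to bound the nonlinear response of streamwise constant flows to square integrable and to bounded forces. They recorded the nonlinear extension of $\mathcal H^2$ analysis as an open problem. Later work on noisy shear flows includes weakly nonlinear expansions (Ducimetière & Gallaire 2025) and stability results for small noise in two dimensions (Arbon & Bedrossian 2025).

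At large amplitude the problem is one of mixing. The streamwise velocity is a passive scalar, carried by a two-dimensional stochastic Navier–Stokes flow whose viscosity equals the diffusivity of the scalar. Bedrossian, Blumenthal & Punshon-Smith (2021) proved enhanced dissipation by stochastic Navier–Stokes flows with spatially regular noise, but there the viscosity stays fixed while the diffusivity vanishes. Transport by prescribed Gaussian fields is treated by Komorowski & Olla (2002) and by Cannizzaro, Haunschmid-Sibitz & Toninelli (2022). We know of no earlier proof of power-law enhancement by the stochastic Navier–Stokes equations when viscosity and diffusivity vanish together.

### 1.2 Contribution

We prove such an enhancement for streamwise constant flows with white cross-plane forcing and spanwise stress-free walls. For stress-free Couette flow and for Poiseuille flow, it determines the nonlinear $\mathcal H^2$ amplification up to constants, with no smallness assumption. For Couette flow with streamwise no-slip, it shows that noise of amplitude $Re^{-\beta}$, for any $\beta<3/2$, multiplies the drag by at least a positive power of $Re$.

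The main new tool is Proposition 4.1. It states that the gradient of a nearly conserved function of a fluid particle and the rolls must grow geometrically from one scale to the next.

Several ingredients are borrowed:

- The invariance of white-noise vorticity is due to Albeverio & Cruzeiro (1990); see also Da Prato & Debussche (2002).
- We expand the generator in Hermite polynomials, in the manner of Landim et al. (2004) and Gubinelli & Turra (2020).
- The link between fast relaxation and the absence of regular conserved quantities comes from Constantin et al. (2008).
- Our test function resembles those of hypocoercivity (Dolbeault, Mouhot & Schmeiser 2015), and the iteration over scales is the hole-filling argument of Widman (1971).

### 1.3 Organization

Section 2 describes the model and Section 3 states the main theorem. Section 4 presents the inequality behind it. Section 5 treats Couette and Poiseuille flow, and Section 6 discusses what remains open. The proofs are in the appendices.

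## 2. The Flow Perturbation Model

Let $\mathrm x=(y,z)\in\Omega=(-1,1)\times(\mathbb R/L\mathbb Z)$. The base flow is $(U(y),0,0)$, with $U$ smooth and nonconstant. It is maintained by the walls and by the streamwise force $-U''/Re$. A streamwise constant perturbation $(u,\boldsymbol u_\perp)$, with $\boldsymbol u_\perp=(u_2,u_3)$, satisfies

$$
\begin{aligned}
\partial_t\boldsymbol u_\perp+\boldsymbol u_\perp\cdot\nabla\boldsymbol u_\perp+\nabla p&=Re^{-1}\Delta\boldsymbol u_\perp+\varepsilon\dot W,\qquad \nabla\cdot\boldsymbol u_\perp=0,\\
\partial_tu+\boldsymbol u_\perp\cdot\nabla(U+u)&=Re^{-1}\Delta u .
\end{aligned}\tag{2.1}
$$

Here $\dot W$ is space-time white noise, with the spatial mean of its spanwise component removed, and $u_3$ has zero mean. At the walls $u_2=\partial_yu_3=0$. For the streamwise component we allow either of two conditions:

- **(F)** stress-free: $\partial_yu=0$, and $\mathcal V$ is the space of $H^1$ functions with zero mean;
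- **(D)** no-slip: $u=0$, and $\mathcal V=H^1_0(\Omega)$.

From now on time is measured in units of $Re$, and

$$
\boldsymbol u_\perp=\frac{\sigma}{Re}\,v,\qquad \sigma=\frac{\varepsilon Re^{3/2}}{\sqrt2}.
$$

Let $e_\alpha$ be the orthonormal Dirichlet eigenfunctions of $-\Delta$, chosen as products of sines and cosines, with eigenvalues $|\alpha|^2$. With $\nabla^\perp=(\partial_z,-\partial_y)$, write the vorticity, stream function and velocity of the rolls as

$$
\omega=\sum\xi_\alpha e_\alpha,\qquad \psi=\sum|\alpha|^{-2}\xi_\alpha e_\alpha,\qquad v=(v_2,v_3)=\nabla^\perp\psi .
$$

The coefficients $c_{\alpha\beta\gamma}=\int_\Omega e_\beta\nabla^\perp e_\alpha\cdot\nabla e_\gamma$ are totally antisymmetric. Put $T_{\alpha\beta\gamma}=|\alpha|^{-2}c_{\alpha\beta\gamma}$ and $\bar u=U+u$. Then (2.1) becomes

$$
d\xi_\gamma=(-|\gamma|^2\xi_\gamma+\sigma B_\gamma)\,dt+\sqrt2\,|\gamma|\,dW_\gamma,\qquad B_\gamma=\sum_{\alpha,\beta}T_{\alpha\beta\gamma}\xi_\alpha\xi_\beta,\tag{2.2}
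$$

$$
\frac d{dt}\int u\varphi+\int\nabla u\cdot\nabla\varphi=\sigma\int\psi\,\nabla^\perp\varphi\cdot\nabla\bar u\qquad(\varphi\in\mathcal V).\tag{2.3}
$$

We first keep only the roll modes with $|\alpha|\le n$. Equation (2.3) is never truncated. The vector field $B$ is divergence-free and tangent to spheres, so the standard Gaussian measure is invariant for (2.2). We always take $\xi$ to be the corresponding stationary process.

**Proposition 2.1.** *As $n\to\infty$, the stationary stream functions are tight for locally uniform convergence. Every limit point solves the untruncated system (2.2); we refer to any such limit as the case $n=\infty$. For each $n\le\infty$, equation (2.3) has a unique solution $u$ that is jointly stationary with the rolls.*

The proof is in Appendix D. We write $\|\cdot\|$ for $L^2$ norms and for the associated operator norms.

## 3. Input-Output Properties under White Forcing

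As in the linear theory, the untruncated rolls have infinite variance, and the output of interest is the streak.

**Definition 3.1 (Variance Amplification).** The nonlinear $\mathcal H^2$ amplification is $\varepsilon^{-2}\,\mathbb E\|u\|^2$, where $u$ is the stationary solution.

For the linearization of (2.1), the variance is $h_n\sigma^2$ with $h_n$ independent of $\sigma$. This is the $Re^3$ law.

Let $S(t,s)$ be the solution operator of $\partial_t\theta+\sigma v\cdot\nabla\theta=\Delta\theta$ on the closure of $\mathcal V$ in $L^2$.

**Definition 3.2 (Relaxation Rate).** The streaks relax at rate $\mu$, with constant $C$, if $\mathbb E\|S(t,0)\|^2\le Ce^{-\mu t}$ for all $t\ge0$.

By Duhamel's formula, this property gives stability to persistent disturbances. An additional streamwise force of norm at most $\bar d$ in (2.1), with zero mean in case (F), changes $u$ by $O(Re\,\bar d/\mu)$ in root mean square.

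**Theorem 3.3.** *Consider (2.2)–(2.3) under (F) or (D). There are $a,n_0>0$ depending only on $L$, and $c,C>0$ depending only on $L$ and $U$, such that the following holds for all $\sigma>0$ and $n_0(1+\sigma)\le n\le\infty$.*

*I) The streaks relax at rate $c\sigma^a$:*
$$\mathbb E\|S(t,0)\|^2\le Ce^{-c\sigma^at}.$$

*II) If $U\in\mathcal V$, the total streamwise velocity satisfies*
$$\mathbb E\|U+u\|_{H^1}^2\le C\sigma^{-a}.$$

*III) If $U\in\mathcal V$, then*
$$c\min(\sigma^2,1)\le\mathbb E\|u\|^2\le C\min(\sigma^2,1).$$
*Moreover, $\mathbb E\|u\|^2=h_n\sigma^2+O(\sigma^3)$ as $\sigma\to0$, and $\mathbb E\|u\|^2\to\|U\|^2$ as $\sigma\to\infty$.*

The proof is in Appendix B. Under (F), every base flow belongs to $\mathcal V$ after a change of frame. Under (D), the condition means that both walls are at rest. In these cases the nonlinear $\mathcal H^2$ amplification is comparable to $\min(Re^3,\varepsilon^{-2})$.

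## 4. An Inequality for Nearly Conserved Quantities

In this section $n$ is finite. Reflection in the walls turns $\Omega$ into a torus $\mathbb T$ with periods $4$ and $L$. We extend $\psi$ oddly, and extend $u$ evenly under (F) and oddly under (D).

We follow $m\in\{1,2\}$ particles $X=(\mathrm x_1,\dots,\mathrm x_m)$. A vector field $f$ on $\mathbb T$ is identified with $(f(\mathrm x_1),\dots,f(\mathrm x_m))$, and $\nabla$ is the gradient in $X$. Let $\mathcal X$ be the complex $L^2$ space of functions of $(X,\xi)$, for the product of $2^{-m}dX$ and the Gaussian measure. With $\partial_\alpha=\partial/\partial\xi_\alpha$ and $\partial_\alpha^*=\xi_\alpha-\partial_\alpha$, define

$$
\mathcal B=\sum B_\gamma\partial_\gamma,\qquad \mathcal D=\mathcal B+v\cdot\nabla,
$$
$$
\Lambda^2=-\Delta+\sum|\alpha|^2\partial_\alpha^*\partial_\alpha,\qquad H=|\nabla|+\sum|\alpha|\,\partial_\alpha^*\partial_\alpha .
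$$

The operator $\mathcal D$ is the derivative along the inviscid motion of rolls and particles, and it is skew-symmetric. The operators $\Lambda$ and $H$ are diagonal in the basis of plane waves $e^{ip\cdot X}$ times Hermite polynomials, and $\Lambda\le H\le C\Lambda^2$. Let $\Pi_K$ be the spectral projection onto $\{H\le K\}$.

**Proposition 4.1.** *There are $\kappa\in(0,\frac12]$ and $C$, depending only on $L$, with the following property. Let $\lambda\in\mathbb R$ and $G_0\in\mathbb R^{2m}$ satisfy $\lambda G_0=0$. Let $\theta,\nabla\theta\in\mathcal X$, and set*
$$G=G_0+\nabla\theta,\qquad R=(\mathcal D+i\lambda)\theta+v\cdot G_0,$$
*where $R$ is defined by its coefficients in the basis. Then, for $1\le K\le N\le n/20$,*
$$
\|\Pi_KG\|\le C(K/N)^\kappa\|G\|+CN\|(1+H)^{-1}R\|.\tag{4.1}
$$

The proof is in Appendix A. Eddies of size $1/K$ act on any coarser gradient and produce a comparable gradient at their own scale. For white vorticity the constant in this statement does not depend on $K$, provided that sweeping by larger eddies cancels. It does cancel, because the Euler nonlinearity carries the small eddies along with the particle.

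## 5. Application to Channel Flows

In this section $\sigma\ge2$ and $n_0(1+\sigma)\le n\le\infty$. The proofs are in Appendix C.

### 5.1 Plane Couette Flow

Let $U=y$. Under (F) the flow is driven by a prescribed wall stress, and all of Theorem 3.3 applies. In particular, the mean profile tends to zero in $H^1$.

Under (D) the wall velocities are prescribed. By the energy balance, the mean wall stress divided by its laminar value is
$$\tau=|\Omega|^{-1}\,\mathbb E\|\nabla\bar u\|^2=1+|\Omega|^{-1}\,\mathbb E\|\nabla u\|^2 .$$
For $n=\infty$ we take this formula as the definition of $\tau$.

**Corollary 5.1.** *For plane Couette flow under (D), $c\sigma^a\le\tau\le C\sigma$. The same bounds hold for $1\le\sigma\le2$.*

### 5.2 Plane Poiseuille Flow

Let $U=1-y^2$ under (D), so that the pressure gradient is fixed. Let $Q=\mathbb E\int_\Omega\bar u$ be the mean flow rate. We compare (2.2) with the model in which $B$ is dropped and (2.3) is kept. The rolls have the same Gaussian distribution at each time in both models.

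**Corollary 5.2.** *For the full equations, $Q\le C\sigma^{-a}$. With linearized rolls, $Q\ge c/\log\sigma$.*

The roll nonlinearity therefore changes the order of magnitude of the drag, although no one-time statistic of the rolls detects it.

| Flow | Condition on $u$ | Result |
|---|---|---|
| Couette | (F) | $\mathbb E\Vert u\Vert^2\asymp\min(\sigma^2,1)$, and $\bar u\to0$ |
| Couette | (D) | $c\sigma^a\le\tau\le C\sigma$ |
| Poiseuille | (D) | $\mathbb E\Vert u\Vert^2\asymp\min(\sigma^2,1)$, and $Q\le C\sigma^{-a}$ |
| Poiseuille, linearized rolls | (D) | $Q\ge c/\log\sigma$ |

*Table 1. Results for streamwise constant flows with white cross-plane forcing and spanwise slip.*

## 6. Discussions

For the flows covered by Theorem 3.3 III, the linear $\mathcal H^2$-norm predicts the variance correctly while $\varepsilon\ll Re^{-3/2}$. Above this level the variance saturates and the noise enhances momentum transport.

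The results have three limitations.

- The exponent $a$ is not explicit, and we do not claim that it is sharp.
- The proof uses the Gaussian invariant measure. It does not cover spanwise no-slip or general colored noise.
- The solutions are exact solutions of the forced three-dimensional equations, but we do not study their stability to streamwise dependent perturbations.

We also do not determine the mean profile of Couette flow under (D). White vorticity gives the same velocity to eddies of every size, so a mixing-length argument suggests a logarithmic profile and $\tau\asymp\sigma/\log\sigma$. This is a conjecture.

## Appendix A. Proof of Proposition 4.1

Implied constants depend only on $L$. Each $e_\alpha$ is a sum of at most four plane waves, of wavenumber $|\alpha|$ and with bounded coefficients. There are $O(K^2)$ modes with $|\alpha|\le K$.

Call $(\alpha,\beta,\gamma)$ a triad if $c_{\alpha\beta\gamma}\ne0$. The indices of a triad are distinct, their wavenumbers obey the triangle inequalities, and any two indices leave $O(1)$ choices for the third. Since $|c_{\alpha\beta\gamma}|$ is bounded by a constant times the product of any two of the wavenumbers,

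$$
|\alpha|\,|T_{\alpha\beta\gamma}|\lesssim|\beta|^{1/2}|\gamma|^{1/2},\qquad
|T_{\alpha\beta\gamma}+T_{\beta\alpha\gamma}|\lesssim\frac{|\gamma|^2}{\min(|\alpha|,|\beta|)^2}.\tag{A.1}
$$

The second bound uses $T_{\alpha\beta\gamma}+T_{\beta\alpha\gamma}=c_{\alpha\beta\gamma}(|\alpha|^{-2}-|\beta|^{-2})$.

Put $b_\alpha=|\alpha|^{-2}\nabla^\perp e_\alpha$. Antisymmetry in $\beta,\gamma$ gives

$$
\mathcal D=\sum_\alpha(\partial_\alpha+\partial^*_\alpha)\Big(b_\alpha\cdot\nabla+\sum_{\beta,\gamma}T_{\alpha\beta\gamma}\partial_\beta^*\partial_\gamma\Big).\tag{A.2}
$$

The term with index $\alpha$ changes the eigenvalue of $H$ by at most $2|\alpha|$.

Fix a Lipschitz function $\chi:\mathbb R^2\to[0,1]$, even in each variable. Let it be supported in $\{4\le|k_y|,|k_z|\le7\}$ and equal to $1$ on $\{5\le|k_y|,|k_z|\le6\}$. Fix also a Lipschitz function $\phi:[0,\infty)\to[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For $1\le K\le n/10$, and with $k_\alpha$ any wave vector of $e_\alpha$, set

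$$
w=\sum\chi(k_\alpha/K)\,\xi_\alpha b_\alpha,\qquad v^>=\sum_{|\alpha|>K}\xi_\alpha b_\alpha,\qquad \Phi=\phi(H/K).
$$

**Lemma A.1.** *Let $\Pi=\Pi_{300K}$, and regard functions as multiplication operators. Then*
$$
\|\Pi w\Pi\|+\|\Pi v^>\Pi\|\lesssim1,\qquad
\|\Pi(\nabla v)\Pi\|+\|\Pi(\mathcal Dw)\Pi\|+\|\Pi[\mathcal D,\Phi]\Pi\|\lesssim K .
$$

*Proof.* The matrices of $\partial_\alpha$ and $\partial_\alpha^*$ have nonnegative entries. We bound each operator by dominating the absolute values of its entries.

If $Y=\Pi_{K'}Y$ with $K'\lesssim K$, then
$$
\sum_\alpha\|\partial_\alpha Y\|\le\Big(\sum_{|\alpha|\le K'}|\alpha|^{-1}\Big)^{1/2}\langle Y,HY\rangle^{1/2}\lesssim K\|Y\|.\tag{A.3}
$$
Let $s_\alpha$ be multiplication by the sum of the plane waves that occur in $e_\alpha(\mathrm x_i)$, $i\le m$. Put $\Xi=\sum_{|\alpha|\le300K}\xi_\alpha s_\alpha$. This operator raises $H$ by $O(K)$, so (A.3) gives $\|\Xi\Pi\|\lesssim K$ and $\|\Xi^2\Pi\|\lesssim K^2$. Between two projections $\Pi$, the field $\nabla v$ is dominated by $C\Xi$, while $w$ and $v^>$ are dominated by $C\Xi/K$. This proves three of the bounds.

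Next, $w=\mathcal K\omega$, where $\mathcal K$ has the symbol $q(k)=i\chi(k/K)k^\perp/|k|^2$. This symbol has Lipschitz constant $O(K^{-2})$ and is supported in $|k|\le10K\le n$. The truncation therefore does not affect $\mathcal Bw$, and
$$\mathcal Dw=v\cdot\nabla\mathcal K\omega-\mathcal K(v\cdot\nabla\omega).$$
Plane waves $k$ from $b_\alpha$ and $k'$ from $e_\beta$ contribute to the coefficient of $\xi_\alpha\xi_\beta$ at most
$$C\frac{|k'|}{|k|}\,|q(k')-q(k+k')|\lesssim\frac{|\beta|}{K^2}.$$
A term with $\alpha\ne\beta$ survives the projections only if $|\alpha|,|\beta|\le300K$. A term with $\alpha=\beta$ and $|\alpha|>10K$ vanishes, because $b_\alpha\cdot\nabla e_\alpha=0$ and $\mathcal Ke_\alpha=0$. Hence $\Pi(\mathcal Dw)\Pi$ is dominated by $CK^{-1}\Pi\Xi^2\Pi$.

Finally, commuting with $\Phi$ multiplies each entry of the $\alpha$-term of (A.2) by $O(|\alpha|/K)$. By (A.1), $[\mathcal D,\Phi]$ is dominated by $CK^{-1}\sum\xi_\alpha M_\alpha$, where
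$$M_\alpha=s_\alpha|\nabla|+\sum_{\beta,\gamma:\ \text{triad}}|\beta|^{1/2}|\gamma|^{1/2}\partial_\beta^*\partial_\gamma .$$
The Cauchy–Schwarz inequality gives $\|\Pi M_\alpha\Pi\|\lesssim K$, and $M_\alpha$ commutes with $\partial_\alpha$. For $Y,Z$ in the range of $\Pi$, (A.3) now gives
$$\sum_\alpha|\langle Z,\xi_\alpha M_\alpha Y\rangle|\le\sum_\alpha\big(|\langle\partial_\alpha Z,M_\alpha Y\rangle|+|\langle Z,M_\alpha\partial_\alpha Y\rangle|\big)\lesssim K^2\|Y\|\|Z\|.\qquad\square$$

**Lemma A.2.** *Let $K\ge1$, $N\ge8K$, $P_N=\Pi_{2N}-\Pi_N$ and $Y=\Pi_KY$. For each component $v_j$ of $v$,*
$$
\|P_N\mathcal BY\|\lesssim K^2N^{-1}\|Y\|,\qquad|\langle P_N\theta,v_jY\rangle|\lesssim N^{-1}\|P_N\nabla\theta\|\,\|Y\| .
$$
*Consequently, $\|\Pi_K\nabla\mathcal DP_N\theta\|\lesssim K^2N^{-1}\|P_N\nabla\theta\|$.*

*Proof.* The function $Y$ depends only on the modes with wavenumber at most $K$. The only terms of $\mathcal BY$ that reach the range of $P_N$ are multiples of $\xi_\alpha\xi_\beta\partial_\gamma Y$ with $|\gamma|\le K$ and $N/4\le|\alpha|,|\beta|\le3N$. They are orthogonal for distinct unordered pairs $\{\alpha,\beta\}$. By (A.1),
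$$\|P_N\mathcal BY\|^2\lesssim N^2\cdot N^{-4}\sum_\gamma|\gamma|^4\|\partial_\gamma Y\|^2\le K^4N^{-2}\|Y\|^2 .$$
In $v_jY$, only the modes with $N/4\le|\alpha|\le3N$ contribute. Their sum has norm $O(\|Y\|)$ by orthogonality, and its spatial frequencies satisfy $|p|\ge N/8$. This gives the second bound.

The last bound follows by duality, because $\nabla$ commutes with $\mathcal B$ and $v\cdot\nabla f=\nabla\cdot(vf)$. $\square$

Write $E(K)=\|\Pi_KG\|^2$ and $r=\|(1+H)^{-1}R\|$.

**Lemma A.3.** *There are $K_0$ and $C_1$ such that, for $K_0\le K\le n/20$,*
$$
E(K)\le C_1\sum_{j\ge1}2^{-j}\big(E(2^jK)-E(K)\big)+C_1K^2r^2 .\tag{A.4}
$$

*Proof.* We prove the estimate for $E(K/2)$, with $2K_0\le K\le n/10$. Put $\mathcal D_\lambda=\mathcal D+i\lambda$ and
$$\tilde\theta=\Pi_{256K}\theta,\qquad\tilde G=G_0+\nabla\tilde\theta,\qquad\tilde R=\mathcal D_\lambda\tilde\theta+v\cdot G_0,$$
$$\delta=\|\tilde G-\Pi_{K/2}G\|,\qquad\rho=K^{-1}\|\Pi_{21K}\nabla\tilde R\| .$$
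By Lemma A.2, with the sum over $N=2^jK$, $j\ge8$,
$$
\rho\lesssim Kr+\sum_N(K/N)\|P_NG\|.\tag{A.5}
$$

We test $\tilde R$ against $g=w\cdot\Phi G$. This function lies in the range of $\Pi_{21K}$, and its spatial frequencies exceed $4K$. Lemma A.1 gives $\|g\|\lesssim\|\tilde G\|$, so
$$|\langle\tilde R,g\rangle|\lesssim\rho\|\tilde G\|.$$

Split $\tilde\theta=\theta^<+\theta^>$ into the spatial frequencies $|p|\le K$ and $|p|>K$. Then $\|\theta^>\|\le\delta/K$. Let $G^<=G_0+\nabla\theta^<$. The functions $(\mathcal B+i\lambda)\theta^<$ and $(v-v^>)\cdot G^<$ have spatial frequencies at most $2K$, so they are orthogonal to $g$. Thus
$$
\langle\tilde R,g\rangle=\langle v^>\cdot G^<,g\rangle-\langle\theta^>,\mathcal D_\lambda g\rangle.\tag{A.6}
$$

*The first term.* Replacing $G^<$ by $\Pi_KG$ costs $O(\delta\|\tilde G\|)$. The functions $\Pi_KG$ and $\Phi G$ do not depend on the modes in $v^>$ and $w$. Integrating over those modes replaces $v^>\otimes w$ by the matrix
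$$A(X)=\sum_\alpha\chi(k_\alpha/K)\,b_\alpha\otimes b_\alpha .$$
Every nonzero spatial frequency of $A$ has length at least $8K$, so only its spatial mean $A_0$ contributes. The matrix $A_0$ is diagonal. Each diagonal entry contains of order $K^2$ terms of size $K^{-2}$, so $A_0\ge cI$ if $K_0$ is large. Therefore
$$\langle v^>\cdot\Pi_KG,g\rangle=\langle G,A_0\Phi G\rangle\ge cE(K/2).$$

*The second term.* The product rule gives
$$\mathcal D_\lambda g=(\mathcal Dw)\cdot\Phi\tilde G+w\cdot\mathcal D_\lambda\Phi\tilde G.$$
Since $\lambda G_0=0$, we have $\nabla\tilde R=\mathcal D_\lambda\tilde G+(\nabla v)\tilde G$. Hence
$$\mathcal D_\lambda\Phi\tilde G=[\mathcal D,\Phi]\tilde G+\Phi\nabla\tilde R-\Phi(\nabla v)\tilde G .$$
The function $w\theta^>$ lies in the range of $\Pi_{300K}$, so Lemma A.1 yields
$$|\langle\theta^>,\mathcal D_\lambda g\rangle|\lesssim\delta(\|\tilde G\|+\rho).$$

Substituting in (A.6) gives $E(K/2)\lesssim(\delta+\rho)(\|\tilde G\|+\rho)$. Since $\|\tilde G\|^2=E(K/2)+\delta^2$, it follows that $E(K/2)\lesssim\delta^2+\rho^2$. Now use $\delta^2=E(256K)-E(K/2)$, and apply the Cauchy–Schwarz inequality to (A.5). $\square$

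*Proof of Proposition 4.1.* Add $C_1E(K)$ to both sides of (A.4). With $\vartheta=C_1/(1+C_1)<1$,
$$E(K)\le\vartheta\sum_{j\ge1}2^{-j}E(2^jK)+K^2r^2 .$$
Choose $\kappa\in(0,\frac12)$ such that $\vartheta\sum_{j\ge1}2^{(2\kappa-1)j}\le1$. The bound
$$E(K)\le(K/N)^{2\kappa}\|G\|^2+\frac{N^2r^2}{1-\vartheta}$$
is trivial for $K\ge N$. It follows for $K_0\le K\le N$ by downward induction over dyadic intervals. Smaller values of $K$ are covered by the monotonicity of $E$. $\square$

## Appendix B. Proof of Theorem 3.3

Here and in Appendix C, $n$ is finite and all bounds are uniform in $n$. Appendix D passes to the limit. We decrease $a$ finitely many times without changing its name.

**Lemma B.1.** *The operator $\mathcal L=\Lambda^2+\sigma\mathcal D$, on its maximal domain in $\mathcal X$, is m-accretive and satisfies*
$$\operatorname{Re}\langle\mathcal LF,F\rangle=\|\Lambda F\|^2.$$
*The same holds if $\mathcal B$ is removed.*

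*Proof.* The operator is elliptic in finitely many variables, so functions in its domain are locally $H^2$. Let $\zeta$ be a smooth cutoff depending on $|\xi|/\ell$. Since $\mathcal D\zeta=0$,
$$\operatorname{Re}\langle\mathcal LF,\zeta^2F\rangle=\|\Lambda(\zeta F)\|^2+O(n^2\ell^{-2})\|F\|^2 .$$
Letting $\ell\to\infty$ gives the identity. The same argument with $-\sigma$ shows that the adjoint of the closed operator $\mathcal L$ is accretive. $\square$

### B.1 Item I

The claim is trivial for bounded $\sigma$, so let $\sigma$ be large. Take $m=2$. The subspace $\mathcal X_0$ of functions with zero mean in $X$ reduces $\mathcal L$.

Suppose that $(\mathcal L+i\sigma\lambda)F=f$ in $\mathcal X_0$. Then $R=(\mathcal D+i\lambda)F=\sigma^{-1}(f-\Lambda^2F)$, and
$$\|(1+H)^{-1}R\|\le\sigma^{-1}(\|f\|+\|\Lambda F\|).$$
The Poincaré inequality and $H\le C\Lambda^2$ give
$$\|F\|\lesssim\|\Pi_K\nabla F\|+K^{-1/2}\|\Lambda F\|.$$
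Apply (4.1) with $G_0=0$, $K=\sigma^{1/4}$ and $N=\sigma^{1/2}$. This yields
$$\|F\|\lesssim\sigma^{-\kappa/4}\|\Lambda F\|+\sigma^{-1/2}\|f\| .$$
Since $\|\Lambda F\|^2\le\|f\|\|F\|$, we obtain $\|f\|\ge\mu\|F\|$ for all real $\lambda$, with $\mu=c\sigma^{\kappa/2}$.

We now use Theorem 1.3 of Wei (2021). It states that an m-accretive operator on a Hilbert space with $\|(\mathcal L-i\lambda)F\|\ge\mu\|F\|$, for all real $\lambda$ and all $F$ in its domain, satisfies $\|e^{-t\mathcal L}\|\le e^{\pi/2-\mu t}$.

Let $\varphi_i$ be the real orthonormal eigenfunctions of the Laplacian on $\mathcal V$. Put $\theta(t)=S(t,0)\varphi_i$ and
$$F_t(X,\xi)=\mathbb E\big[\theta(t,\mathrm x_1)\theta(t,\mathrm x_2)\,\big|\,\xi(t)=\xi\big].$$
This function is bounded in $\mathcal X_0$. By Itô's formula, $\partial_tF+\mathcal LF=0$ in distributions. Taking Laplace transforms identifies it as $e^{-t\mathcal L}F_0$. Hence
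$$
\mathbb E\langle S(t,0)\varphi_i,\varphi_j\rangle^2=\langle F_t,\varphi_j\otimes\varphi_j\rangle\lesssim e^{-\mu t}.\tag{B.1}
$$

To pass to the operator norm, let $Q_J$ be the projection onto spatial frequencies at most $J$. For any solution $\theta$, and any $t_1\in[0,t]$ and $t_2\in[2t,3t]$,
$$\|\theta(3t)\|\le\|Q_JS(t_2,t_1)Q_J\|\,\|\theta(0)\|+J^{-1}\big(\|\nabla\theta(t_1)\|+\|\nabla\theta(t_2)\|\big).$$
Square this, average over $t_1$ and $t_2$, and use $2\int_0^\infty\|\nabla\theta\|^2\le\|\theta(0)\|^2$. Then take the supremum over $\theta(0)$. Bounding the projected operator by its Hilbert–Schmidt norm and using (B.1) gives
$$\mathbb E\|S(3t,0)\|^2\lesssim J^4e^{-\mu t}+J^{-2}t^{-1}.$$
With $J=e^{\mu t/6}$, the right side equals $(1+t^{-1})e^{-\mu t/3}$. This is $O(e^{-\mu t/4})$ for $t\ge\mu^{-1/2}$. For smaller $t$ we use $\|S\|\le1$. Item I follows with rate $c\sqrt\mu$. $\square$

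### B.2 Item II

Since $U\in\mathcal V$, we may test (2.3) with $\bar u$. Stationarity gives
$$
\mathbb E\|\nabla\bar u\|^2=\mathbb E\int\nabla U\cdot\nabla\bar u,\qquad\text{and hence}\qquad \mathbb E\|\nabla\bar u\|^2\le\|U'\|^2.\tag{B.2}
$$
This settles $\sigma\le1$.

The map $U\mapsto\bar u$ is linear. The base flow $U-Q_JU$ contributes $O(1/J)$ to $\mathbb E\|\nabla\bar u\|^2$, by (B.2) and the decay of the Fourier coefficients of $U'$. For the base flow $Q_JU$, the total velocity is
$$-\int_{-\infty}^tS(t,s)\,\Delta Q_JU\,ds,\qquad\text{where }\|\Delta Q_JU\|\lesssim J.$$
By item I and the identity in (B.2), its contribution is $O(J^2\sigma^{-a})$. Choose $J=\sigma^{a/3}$ and use the Poincaré inequality. $\square$

### B.3 Item III

Testing (2.3) with $u$ gives
$$
\frac d{dt}\|u\|^2+\|\nabla u\|^2\le\sigma^2\|\psi U'\|^2.\tag{B.3}
$$
Thus $\mathbb E\|\nabla u\|^2\lesssim\sigma^2$. Together with (B.2), this proves the upper bound. Item II gives the limit as $\sigma\to\infty$, and hence the lower bound for $\sigma$ above some $\sigma_0$.

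For $\sigma\le\sigma_0$, take $m=1$ and $F=\mathbb E[u(t)\,|\,\xi(t)=\xi]$. Itô's formula gives
$$
\mathcal LF=-\sigma v_2U',\tag{B.4}
$$
where the right side is extended with the parity of $u$. Fix $g=\xi_\alpha\varphi_i$ with $\langle v_2U',g\rangle\ne0$. Any mode $\alpha$ that depends on $z$ admits such a $\varphi_i$.

Test (B.4) with $g$, and apply Lemma A.2 to the part of $F$ with $H>N$. For all large $N$,
$$c\sigma\le C_N(1+\sigma)\|F\|+C\sigma N^{-1}\|\nabla F\| .$$
Since $\|\nabla F\|\lesssim\sigma_0$, a fixed large $N$ absorbs the last term. Therefore $\mathbb E\|u\|^2\ge\|F\|^2\gtrsim\sigma^2$.

It remains to compare with the stationary solution $(\xi^0,\psi^0,u^0)$ of the linearized equations, driven by the same noise. By (A.1), $\mathbb EB_\gamma^2\lesssim|\gamma|^4$. Duhamel's formula gives $\mathbb E|\xi_\gamma-\xi^0_\gamma|^2\lesssim\sigma^2$, and so $\mathbb E\|\psi-\psi^0\|^2\lesssim\sigma^2$. The energy estimate for $u-u^0$ gives
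$$\mathbb E\|\nabla(u-u^0)\|^2\lesssim\sigma^2\,\mathbb E\|\psi\nabla u^0\|^2+\sigma^2\,\mathbb E\|\psi-\psi^0\|^2\lesssim\sigma^4 .$$
In the last step we used the Cauchy–Schwarz inequality at each point, where $\psi$ and $\nabla u^0$ are each Gaussian. Since $\mathbb E\|u^0\|^2=h_n\sigma^2$, the expansion follows. $\square$

## Appendix C. Proofs of Corollaries 5.1 and 5.2

### C.1 Plane Couette Flow

Let $\sigma\ge1$, and let $F$ be as in (B.4), with $U'=1$. Lemma B.1 and the energy balance for $u$ give
$$\|\Lambda F\|^2=-\sigma\,\mathbb E\int v_2u=\mathbb E\|\nabla u\|^2\lesssim\tau .$$
Apply Proposition 4.1 with $\theta=F$, $\lambda=0$ and $G_0=(1,0)$. Then $R=-\sigma^{-1}\Lambda^2F$. The spatial mean of $G$ is $G_0$, so $\|\Pi_1G\|\gtrsim1$. With $K=1$ and $N=\sigma^{1/2}$ we obtain
$$1\lesssim(\sigma^{-\kappa/2}+\sigma^{-1/2})\sqrt\tau,$$
which is the lower bound.

For the upper bound we use a background profile (Doering & Constantin 1994). Let $\delta=1/\sigma$. Let $V(y)$ be continuous, equal to $\pm1$ at $y=\pm1$, linear within distance $\delta$ of each wall, and zero elsewhere. Testing (2.3) with $\theta=\bar u-V$ gives
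$$\mathbb E\|\nabla\bar u\|^2=\|V'\|^2-\mathbb E\|\nabla\theta\|^2-2\sigma\,\mathbb E\int V'v_2\theta .$$
Split the rolls at wavenumber $1/\delta$. In the wall layers the low modes satisfy $\mathbb E(v_2^{\rm lo})^2\lesssim1$, and the $L^2$ norm of $\theta$ there is at most $\delta\|\nabla\theta\|$. For the high modes, integrate by parts in $z$ and use $\mathbb E(\psi^{\rm hi})^2\lesssim\delta^2$. Both parts give
$$\Big|\mathbb E\int V'v_2\theta\Big|\lesssim\delta\,\|V'\|\,(\mathbb E\|\nabla\theta\|^2)^{1/2}.$$
Hence $\tau\lesssim(1+\sigma^2\delta^2)/\delta\lesssim\sigma$. $\square$

### C.2 Plane Poiseuille Flow

By (B.2), $2Q=\mathbb E\|\nabla\bar u\|^2$, so the first claim is item II.

Now drop $B$, and let $F=\mathbb E[\bar u(t)\,|\,\xi(t)=\xi]$. On $\Omega$ we have $(\Lambda^2+\sigma v\cdot\nabla)F=2$. Lemma B.1 gives $\|\Lambda F\|^2=2Q$.

Split $\psi=\psi^{\rm lo}+\psi^{\rm hi}$ at wavenumber $\sigma$, and test with $g=(\psi^{\rm lo})^2$, which vanishes at the walls. Gaussian moment bounds give
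$$\mathbb E\int g\gtrsim1,\qquad\|\Lambda g\|^2\lesssim\sum_{|\alpha|\le\sigma}|\alpha|^{-2}\lesssim\log\sigma .$$
We have $\nabla^\perp\psi^{\rm lo}\cdot\nabla g=0$. Moreover $\psi^{\rm hi}$ is independent of $g$, with variance $O(\sigma^{-2})$ at each point. Therefore
$$\sigma|\langle v\cdot\nabla F,g\rangle|\le\sigma\|\nabla F\|\,\|\psi^{\rm hi}\nabla g\|\lesssim\|\nabla F\|\,\|\nabla g\| .$$
It follows that $1\lesssim\|\Lambda F\|\,\|\Lambda g\|\lesssim\sqrt{Q\log\sigma}$. $\square$

## Appendix D. Proof of Proposition 2.1 and Passage to the Limit

Fix $\sigma$. At each time $\psi$ is Gaussian, and $\mathbb E|\psi(\mathrm x)-\psi(\mathrm x')|^2\lesssim|\mathrm x-\mathrm x'|$ uniformly in $n$.

Consider a time increment with $|t-s|\le1$, measured in any $L^q(\mathbb P)$ with $q<\infty$. At a fixed point, the modes of $\psi$ above $J$ contribute $O(1/J)$. By (2.2), the bound $\mathbb EB_\gamma^2\lesssim|\gamma|^4$ and Gaussian hypercontractivity, the remaining modes contribute $O(J^2|t-s|^{1/2})$. Take $J=|t-s|^{-1/6}$. Kolmogorov's criterion then gives tightness.

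By (A.1), the truncated polynomials $B_\gamma$ converge in $L^2$ of the Gaussian measure as $n\to\infty$. That measure is the law of the rolls at every time. Hence every joint limit point of the rolls and the noise satisfies (2.2), with $B_\gamma$ defined by this limit. This is the construction of Albeverio & Cruzeiro (1990).

For continuous $\psi$, equation (2.3) is a linear parabolic problem with locally bounded coefficients, and its advective part is skew. It is therefore well posed, and $\|S(t,s)\|\le e^{-c(t-s)}$. Starting from zero at time $s\to-\infty$ and using (B.3) gives the unique stationary solution. Inequality (B.3) also bounds all moments of $\|u(t)\|$ and of $\int_0^1\|\nabla u\|^2dt$, uniformly in $n$.

By Skorokhod's theorem, we may assume along the subsequence that $\psi^n\to\psi$ locally uniformly, almost surely. The corresponding solutions satisfy
$$\frac d{dt}\|u^n-u\|^2+\|\nabla(u^n-u)\|^2\le\sigma^2\|\psi^n-\psi\|_\infty^2\|\nabla\bar u\|^2 .$$
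With $U=0$, this shows that the operators $S(t,s)$ converge in norm. Together with exponential contraction and the moment bounds, it also shows that the stationary solutions converge in $L^2(\mathbb P\times(0,1);H^1)$. The same argument applies to linearized rolls and to $u^0$. Thus all the estimates of Sections 3 and 5 hold for $n=\infty$. $\square$
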